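# On the Optimal Residual in Substochastic Inverse Eigenvalue Problems: A Convex Lower Bound and an Exact Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Yao and Zhang test the solvability of a substochastic inverse eigenvalue problem with eigenvector constraints by minimizing $\|PA-\mathrm{diag}(\lambda)P\|_F^2$, where $\lambda$ consists of $n$ distinct real numbers dominated by $\lambda_1<1$. We study how much the minimum $V$ can reveal. The data define a sequence that must be a probability distribution if the problem is solvable, and we call the data admissible when it is one. For fixed $\rho\in(0,1)$, we prove that the supremum of $V$ over admissible data with $\lambda_1\le\rho$ is $\rho^{2n}$ up to a factor polynomial in $n$. One nilpotent Jordan block gives the upper bound, whether or not the problem is solvable. The lower bound holds against all substochastic matrices, already for positive spectra. Without assuming admissibility, we prove $V\ge D^2/n$, where $D$ is the value of an explicit convex program. For $0<\varepsilon\le1$ and $n\ge 20/(\varepsilon^2(1-\lambda_1))$, we construct a feasible pair with $A$ nilpotent and residual norm at most $(1+\varepsilon)D/\sqrt n+\lambda_1^{\varepsilon n/4}$. This gives an initial value with a global approximation guarantee for alternating minimization.

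## 1. Introduction

A discrete phase-type distribution of order $n$ is the law of the absorption time of a Markov chain with $n$ transient states. The transitions among these states form a nonnegative matrix with row sums at most one, which we call substochastic. Liu, Yao and Zhang [1] consider generating functions of degree $n$ with prescribed distinct real eigenvalues. They show that finding a representation of order $n$ is a substochastic inverse eigenvalue problem with constraints on the eigenvectors. They minimize the squared residual of the eigenvector equations by alternating minimization (**AM**), and prove that the iterates are bounded and that their limit points satisfy the Karush–Kuhn–Tucker conditions.

That analysis gives no bound on the distance between the computed value and the global minimum, and [1] leaves the choice of the initial matrix open. Moreover, an instance is solvable exactly when the minimum is zero, whereas a computation produces only a small number. The experiments in [1], with $n$ up to $100$, read a value of at most $10^{-4}$ as solvability. We therefore ask two questions. *What is the global minimum, and where should the algorithm start in order to approach it?* And *how large can the minimum be when the data do define a probability distribution?*

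Earlier work addresses exact solvability. The real nonnegative inverse eigenvalue problem is NP-hard [2]. Z. Liu [3] proved that deciding whether a stable scalar transfer function, with poles not required to be real, has a positive realization of order equal to its degree is complete for the existential theory of the reals. For realizations restricted to Markov form, the question is a linear program [4]. Benvenuti and Farina [5] used a three-pole impulse response with two consecutive zeros to force a large positive order. Further lower bounds from zeros appear in [6, 7], and [7, Remark 4.2] discusses sufficiently small perturbations of the three-pole example. These results do not estimate the residual that remains when the order is too small.

For the first question, Theorem 1 bounds the minimum from below by means of a convex program. When $n(1-\lambda_1)$ is large, a nilpotent matrix attains this bound up to a factor close to one and an additive term that is exponentially small in $n(1-\lambda_1)$.

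For the second question, Theorem 2 shows that the answer is $\rho^{2n}$, up to a polynomial factor, when the spectral radius is at most a fixed $\rho<1$. In this regime a fixed tolerance on the minimum eventually accepts every probability distribution, however well the minimization is carried out.

Three ingredients are borrowed. Geometric vectors are approximate eigenvectors of a Jordan block, as is well known from the theory of pseudospectra [8]. The allocation of states in Proposition 2 is the proportional rule of stratified sampling [9]. The lower bound in Theorem 2 starts from a sequence of the type used in [5], and it counts near-zeros much as [7] counts zeros. The new difficulty there is that $n-3$ further approximate eigenvectors are available and may be arbitrarily large. We show that every time step for which they can relax positivity costs one dimension.

Throughout, $\mathbf 1$ is the column vector of ones. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ denote the Euclidean, $\ell_1$ and Frobenius norms. Inequalities and absolute values of vectors are entrywise. We write $P_{(i)}$ for the $i$th row and $P^{(j)}$ for the $j$th column of $P$, and $a^\pm=\max\{\pm a,0\}$.

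Section 2 formulates the problems. Section 3 develops the convex bound, and Section 4 determines the exponential rate. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Formulation

An *instance* is a pair of real row vectors $\lambda,\beta$ of length $n\ge2$ with
$$
1>\lambda_1>\lambda_2>\cdots>\lambda_n>-\lambda_1,\qquad \beta\mathbf 1=1,\qquad \beta_1\cdots\beta_n\ne0 .
$$
Put $\Lambda=\mathrm{diag}(\lambda)$. A pair $(A,P)$ of real $n\times n$ matrices is *feasible* if
$$
A\ge0,\qquad A\mathbf 1\le\mathbf 1,\qquad P\mathbf 1=\mathbf 1,\qquad \beta P\ge0 .
$$

**Problem 1** ([1]): *Is there a feasible pair with $PA=\Lambda P$?*

The optimization problem of [1] is
$$
\textbf{(OP):}\qquad V=\inf_{(A,P)\text{ feasible}}\mathcal L(A,P),\qquad \mathcal L(A,P)=\|PA-\Lambda P\|_F^2 .
$$
The infimum is attained by [1, Lemma 2 and Proposition 3], so Problem 1 is solvable if and only if $V=0$. Given $A_0$, the **AM** algorithm takes $P_\ell$ to minimize $\mathcal L(A_\ell,\cdot)$ and $A_{\ell+1}$ to minimize $\mathcal L(\cdot,P_\ell)$, subject to feasibility. Our subject is the following.

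**Problem 2:** *Estimate $V$ in terms of $\lambda$ and $\beta$.*

Define
$$
z_k=\Lambda^k(I-\Lambda)\mathbf 1,\qquad h_k=\beta z_k=\sum_{i=1}^n\beta_i(1-\lambda_i)\lambda_i^k,\qquad \nu=\sum_{k\ge0}h_k^- .
$$
Then $\sum_k z_k=\mathbf 1$ and $\sum_k h_k=1$. We call the instance *admissible* if $\nu=0$, that is, if $(h_k)$ is a probability distribution.

**Remark 1.** A solution of Problem 1 gives $h_k=\beta PA^k(I-A)\mathbf 1\ge0$, which is the probability of absorption at time $k+1$. Hence solvable instances are admissible. On the other hand, admissibility places no restriction on the spectrum. For every $\lambda$, including those with negative sum, it holds when $\beta$ is close enough to $(1,0,\ldots,0)$.

In [1], $\lambda$ is assumed to be the spectrum of some substochastic matrix. We do not need this assumption. The instances in Theorem 2(iii) and Example 1 satisfy it, because their eigenvalues are positive. $\square$

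## 3. A Convex Approach

Let $\mathcal X$ be the set of sequences $x=(x_k)_{k\ge0}$ of columns in $\mathbb R^n$ such that
$$
\sum_k\|x_k\|<\infty,\qquad \sum_kx_k=\mathbf 1,\qquad \beta x_k\ge0\quad(k\ge0).
$$
For $K\geq 1$, let $\mathcal X_K$ consist of those with $x_k=0$ for $k\ge K$. All these sets contain $(\mathbf 1,0,0,\ldots)$. Write
$$
d_k=x_{k+1}-\Lambda x_k,\qquad \Phi(x)=\sum_{k\ge0}\|d_k\|,\qquad D=\inf_{\mathcal X}\Phi,\qquad D_K=\inf_{\mathcal X_K}\Phi .
$$
Both problems are convex, and the second is a finite second-order cone program.

**Lemma 1.** *Every $x\in\mathcal X$ satisfies*
$$
x_k-z_k=\sum_{j<k}\Lambda^{k-1-j}d_j-\Lambda^k\sum_{j\ge0}d_j,
\qquad
\sum_k\|x_k-z_k\|\le\frac{2\Phi(x)}{1-\lambda_1}. \tag{1}
$$
*Each $D_K$ is attained, and*
$$
\frac{(1-\lambda_1)\,\nu}{2\|\beta\|}\le D\le\frac{4\nu}{\|\beta\|}. \tag{2}
$$
*In particular, $D=0$ if and only if the instance is admissible.*

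*Proof:* Summing the definition of $d_j$ gives $x_0=z_0-\sum_jd_j$. Solving the recursion $x_{k+1}=\Lambda x_k+d_k$ then gives the identity in (1). The inequality follows because $\Lambda$ has operator norm $\lambda_1$. It shows that the sublevel sets of $\Phi$ in $\mathcal X_K$ are compact, so $D_K$ is attained.

Since $\beta x_k\ge0$, we have $h_k^-\le\|\beta\|\,\|x_k-z_k\|$. Summing over $k$ proves the lower bound in (2).

For the upper bound, put $\pi_k=h_k^+/(1+\nu)$. Then $\sum_k\pi_k=1$ and $\sum_k|\pi_k-h_k|=2\nu$. The sequence $x_k=z_k+(\pi_k-h_k)\beta^\top/\|\beta\|^2$ belongs to $\mathcal X$. Since $z_{k+1}=\Lambda z_k$, it satisfies $\Phi(x)\le2(1+\lambda_1)\nu/\|\beta\|$. $\square$

To compare **(OP)** with the convex problem, we distribute each column of $P$ over time according to the absorption time of the corresponding state.

**Proposition 1.** *Every feasible pair satisfies $\mathcal L(A,P)\ge D^2/n$.*

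*Proof:* Fix $0<\tau<1$, and set $v_k=(\tau A)^k(I-\tau A)\mathbf 1$ and $R=\tau PA-\Lambda P$. Then $v_k\ge0$ and $\sum_kv_k=\mathbf 1$. Hence $x_k=Pv_k$ defines an element of $\mathcal X$ with $d_k=Rv_k$. Therefore
$$
D\le\sum_k\sum_{j=1}^n\|R^{(j)}\|\,(v_k)_j=\sum_{j=1}^n\|R^{(j)}\|\le\sqrt n\,\|R\|_F .
$$
Now let $\tau\uparrow1$. $\square$

In the other direction, we represent each time step by a layer of identical states. Steps with a larger residual receive more states.

**Proposition 2.** *Let $1\le K\le n$. From any $x\in\mathcal X_K$ one can construct a feasible pair with $A^K=0$ and*
$$
\mathcal L(A,P)\le\frac{\Phi(x)^2}{n-K+1}.
$$

*Proof:* No $z_k$ vanishes, so $x\ne z$, and (1) gives $\Phi(x)>0$. For $0\le k<K$ put
$$
c_k=(n-K+1)\|d_k\|/\Phi(x),\qquad n_k=\max\{1,\lceil c_k\rceil\}.
$$
We have $n_k\le c_k+1$, with strict inequality when $c_k>0$. Thus $\sum_kn_k<n+1$. Increase $n_0$ until $\sum_kn_k=n$, and partition $\{1,\ldots,n\}$ into sets $J_k$ of size $n_k$.

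Set $a_{ij}=1/n_k$ when $i\in J_{k+1}$, $j\in J_k$ and $0\le k\le K-2$. Let all other entries of $A$ be zero. Set $P^{(j)}=x_k/n_k$ for $j\in J_k$. This pair is feasible, and $A^K=0$. For $j\in J_k$, the $j$th column of $PA-\Lambda P$ is $d_k/n_k$. Hence
$$
\mathcal L(A,P)=\sum_{k<K}\frac{\|d_k\|^2}{n_k}\le\frac{\Phi(x)}{n-K+1}\sum_{k<K}\|d_k\|=\frac{\Phi(x)^2}{n-K+1}. \qquad\square
$$

It remains to shorten an infinite sequence, with an error that is uniform in $\beta$. We do so by adding shifted pieces of the sequence, which preserves the constraints exactly. Define
$$
\omega_K(a)=\frac{a^K(1-a)}{1-a^K}\quad(|a|<1),\qquad \Omega_K=\Big(\sum_{i=1}^n\omega_K(\lambda_i)^2\Big)^{1/2}.
$$

**Proposition 3.** *Let $K$ and $S$ be positive integers.*

(i) *If $K$ is odd, or $\lambda_n\ge0$, or the instance is admissible, then $D_K\le2D+\Omega_K$.*

(ii) *For every instance,*
$$
D_{2S-1}\le D+\frac{2\,(D+\sqrt n\,\lambda_1^S)}{S(1-\lambda_1)} .
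$$

*Proof:* (i) Given $x\in\mathcal X$, define $y\in\mathcal X_K$ by $y_k=\sum_{j\ge0}x_{k+jK}$ for $k<K$. For $k\le K-2$, let
$$
e_k=y_{k+1}-\Lambda y_k=\sum_{j\geq 0}d_{k+jK}.
$$
Then $\sum_{k\le K-2}\|e_k\|\le\Phi(x)$. Telescoping and $\sum_ky_k=\mathbf 1$ give
$$
\sum_{k\le K-2}\Lambda^{K-1-k}e_k=\Lambda y_{K-1}-\Lambda^Ky_0,\qquad
\sum_{k\le K-2}e_k=z_0-y_0+\Lambda y_{K-1}.
$$
Eliminating $y_0$, we obtain
$$
\Lambda y_{K-1}=(I-\Lambda^K)^{-1}z_K+\sum_{k\le K-2}(I-\Lambda^K)^{-1}(\Lambda^{K-1-k}-\Lambda^K)\,e_k .
$$
The first term on the right has norm $\Omega_K$.

For $1\le j<K$, the inequality $|a^j-a^K|\le1-a^K$ holds if $0\le a<1$. It also holds if $-1<a<0$ and $K$ is odd. Under either of the first two hypotheses, therefore,
$$
\Phi(y)=\sum_{k\le K-2}\|e_k\|+\|\Lambda y_{K-1}\|\le2\Phi(x)+\Omega_K .
$$
Take the infimum over $x$. If the instance is admissible, take $x=z$ instead, so that every $e_k$ vanishes.

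(ii) Let $x\in\mathcal X$ and $S\le t\le2S-1$. Cut $x$ into blocks with index sets $[0,t),[t,t+S),[t+S,t+2S),\ldots$. Shift each block to start at index zero, extend it by zeros, and add all the blocks. The sum belongs to $\mathcal X_{2S-1}$.

The value of $\Phi$ on the shifted block coming from $[a,b)$ is
$$
\sum_{k=a}^{b-2}\|d_k\|+\|\Lambda x_{b-1}\|\le\sum_{k=a}^{b-1}\|d_k\|+\|x_b\| .
$$
By the triangle inequality, $D_{2S-1}\le\Phi(x)+\sum_{j\ge0}\|x_{t+jS}\|$. Averaging over $t$, and then using (1) and $\|z_k\|\le2\sqrt n\lambda_1^k$, gives
$$
D_{2S-1}\le\Phi(x)+\frac1S\sum_{k\ge S}\|x_k\|\le\Phi(x)+\frac{2\Phi(x)+2\sqrt n\,\lambda_1^S}{S(1-\lambda_1)} .
$$
Take the infimum over $x$. $\square$

**Theorem 1.** *For every instance the following hold.*

(i) $V\ge D^2/n$.

(ii) *If $0<\varepsilon\le1$ and $n\ge20/(\varepsilon^2(1-\lambda_1))$, there is a feasible pair with $A$ nilpotent and*
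$$
\frac D{\sqrt n}\le\sqrt V\le\sqrt{\mathcal L(A,P)}\le(1+\varepsilon)\frac D{\sqrt n}+\lambda_1^{\varepsilon n/4}.
$$

(iii) *Let $1\le K\le n$. If $K$ is odd, or $\lambda_n\ge0$, or the instance is admissible, there is a feasible pair with $A^K=0$ and*
$$
\mathcal L(A,P)\le\frac{(2D+\Omega_K)^2}{n-K+1}.
$$

**Remark 2.** Consider instances with $n\to\infty$, with $\lambda_1\le\rho$ for a fixed $\rho<1$, and with $\nu/\|\beta\|\ge e^{-o(n)}$. Then (2) and part (ii) give $nV/D^2\to1$. Up to constants depending on $\rho$, the minimum is thus $\nu^2/(n\|\beta\|^2)$. It is asymptotically attained by matrices whose only eigenvalue is zero. $\square$

**Remark 3.** The matrix in part (ii) is obtained by solving one second-order cone program with $O(n^2)$ variables and applying Proposition 2. Take it as $A_0$. Since **AM** never increases the objective, every iterate satisfies
$$
\sqrt{\mathcal L(A_\ell,P_\ell)}\le(1+\varepsilon)\sqrt V+\lambda_1^{\varepsilon n/4}.
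$$
This addresses the initial value question of [1] as far as the objective value is concerned. It does not assert convergence to an exact solution when $V=0$. $\square$

*Proof of* **Theorem 1**: Part (i) is Proposition 1. Part (iii) follows from Propositions 2 and 3(i).

For part (ii), take $S=\lceil\varepsilon n/4\rceil$ and $K=2S-1$. Then $K\le n$, and
$$
n-K+1>n(1-\varepsilon/2),\qquad \frac2{S(1-\lambda_1)}\le0.4\,\varepsilon .
$$
By convexity, $(1-\varepsilon/2)^{-1/2}\le1+(\sqrt2-1)\varepsilon\le1+0.42\,\varepsilon$. Propositions 2 and 3(ii) give a pair with
$$
\sqrt{\mathcal L(A,P)}\le(1+0.42\,\varepsilon)\Big((1+0.4\,\varepsilon)\frac D{\sqrt n}+0.4\,\varepsilon\,\lambda_1^S\Big).
$$
For $\varepsilon\le1$, this is at most the stated bound. $\square$

## 4. The Exponential Rate for Admissible Instances

For admissible instances $D=0$, and Theorem 1(iii) with $K=n$ gives $V\le\Omega_n^2$. We now construct instances on which no substochastic matrix does much better.

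Fix $n\ge3$ and $0<\rho<1$. Put $s_t=2^{-t/n}$, and let $\lambda_i=\rho s_{i-1}$ for $i=1,2,3$. Define
$$
\gamma_1=\frac{s_ns_{n+1}}{1-\lambda_1},\qquad\gamma_2=-\frac{s_n+s_{n+1}}{1-\lambda_2},\qquad\gamma_3=\frac1{1-\lambda_3}.
$$
Then $\sum_{i\le3}|\gamma_i|\le9/(4(1-\rho))$. For all integers $k\ge0$,
$$
g_k:=\sum_{i=1}^3\gamma_i(1-\lambda_i)\lambda_i^k=\rho^k(s_k-s_n)(s_k-s_{n+1})\ge0 . \tag{3}
$$
In particular, $g_n=g_{n+1}=0$ and $\gamma_1+\gamma_2+\gamma_3=\sum_kg_k>0$. For $0<\delta<\lambda_3$, complete the data by
$$
\lambda_i=\delta/i,\quad\gamma_i=\delta\quad(4\le i\le n),\qquad\beta=\gamma/(\gamma\mathbf 1). \tag{4}
$$
This is an admissible instance with positive eigenvalues and $\lambda_1=\rho$.

Although the last $n-3$ weights are small, the corresponding rows of $P$ cannot be neglected, since they may grow as $\delta\to0$. The next lemma identifies their combined effect.

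**Lemma 2.** *Let $\eta>0$. Suppose that, along a sequence $\delta\to0$, the instances (4) have feasible pairs with $\mathcal L\le\eta^2$. Then there are an $n\times n$ substochastic matrix $A$ and row vectors $p_1,p_2,p_3,w$ such that*
$$
\begin{gathered}
p_i\mathbf 1=1,\quad\|p_iA-\lambda_ip_i\|\le\eta\quad(i=1,2,3),\qquad w+\sum_{i=1}^3\gamma_ip_i\ge0,\\
wA^{n-3}=0,\qquad wA^k\mathbf 1=0\quad(k\ge0).
\end{gathered} \tag{5}
$$

*Proof:* For a pair in the sequence, write $R=PA-\Lambda P$. For a polynomial $\varphi$, put $\varphi_i(\zeta)=(\varphi(\zeta)-\varphi(\lambda_i))/(\zeta-\lambda_i)$. For every index set $J$,
$$
\sum_{i\in J}\gamma_iP_{(i)}\varphi(A)=\sum_{i\in J}\gamma_i\varphi(\lambda_i)P_{(i)}+\sum_{i\in J}\gamma_iR_{(i)}\varphi_i(A). \tag{6}
$$
The matrices $A$ and $R$ stay bounded as $\delta\to0$. So does $\gamma P$, which is nonnegative with sum $\gamma\mathbf 1$.

Fix $j\le3$, and apply (6) with $J=\{1,\ldots,n\}$ and $\varphi(\zeta)=\prod_{l\ne j}(\zeta-\lambda_l)$. The left side and the last sum are bounded, while $\gamma_j\varphi(\lambda_j)$ has a nonzero limit. Thus $P_{(j)}$ is bounded. It follows that $W=\sum_{i\ge4}\gamma_iP_{(i)}$ is bounded too.

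Pass to a subsequence on which $A,P_{(1)},P_{(2)},P_{(3)},W$ converge, and call the limits $A,p_1,p_2,p_3,w$. They satisfy the first line of (5).

Now take $J=\{4,\ldots,n\}$ in (6), so that the last sum is $O(\delta)$. The choice $\varphi(\zeta)=\prod_{l\ge4}(\zeta-\lambda_l)$ gives $wA^{n-3}=0$ in the limit. The choice $\varphi(\zeta)=\zeta^k$, followed by multiplication by $\mathbf 1$, gives $wA^k\mathbf 1=0$ because $P_{(i)}\mathbf 1=1$. $\square$

**Proposition 4.** *If an $n\times n$ substochastic matrix $A$ and row vectors $p_1,p_2,p_3,w$ satisfy (5), then*
$$
\eta\ge\frac{(1-\rho)\,\rho^{n+2}}{13000\,n^{13/2}} .
$$

The proof is a dimension count. Suppose that $w$ vanishes after exactly $m$ multiplications by $A$. Its iterates then confine the vectors $A^k(I-A)\mathbf 1$ to a space of dimension $n-m$. From time $m$ on, however, positivity must hold without help from $w$. If $\eta$ is small, the two zeros in (3) force $n-m+1$ of those vectors to have nearly disjoint supports, after scaling, and hence to be independent.

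*Proof of* **Proposition 4**: Put
$$
r_i=p_iA-\lambda_ip_i,\qquad E=\sum_{i=1}^3|\gamma_i|\,\|r_i\|_1\le\frac{9\sqrt n\,\eta}{4(1-\rho)},\qquad u_k=A^k(I-A)\mathbf 1 .
$$
The columns $u_k$ are nonnegative, and $\sum_ku_k\le\mathbf 1$.

Let $m$ be the least nonnegative integer with $wA^m=0$, so that $m\le n-3$. The $m$ rows $w,wA,\ldots,wA^{m-1}$ are linearly independent, and by (5) they annihilate every $u_k$. Hence
$$
\dim\operatorname{span}\{u_k:k\ge0\}\le n-m. \tag{7}
$$

**Step 1: two error estimates.** Let $y_t=\sum_{i\le3}\gamma_i\lambda_i^tp_i$. We use the identity
$$
p_iA^t=\lambda_i^tp_i+r_i\sum_{l<t}\lambda_i^{t-1-l}A^l . \tag{8}
$$
Together with $p_iu_0=1-\lambda_i-r_i\mathbf 1$, it gives
$$
p_iu_k-(1-\lambda_i)\lambda_i^k=r_i\Big(\sum_{l<k}\lambda_i^{k-1-l}u_l-\lambda_i^k\mathbf 1\Big).
$$
The entries of the vector in parentheses lie in $[-1,1]$. Therefore
$$
|y_tu_k-g_{t+k}|\le E\qquad(t,k\ge0). \tag{9}
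$$

For $t\ge m$, (5) gives $\sum_{i\le3}\gamma_ip_iA^t\ge0$. By (8), $y_t\ge-b_t$, where
$$
b_t=\sum_{i\le3}|\gamma_i|\,|r_i|\sum_{l<t}A^l\ge0 .
$$
Since $\sum_{l<t}u_{k+l}\le\mathbf 1$, we have $b_tu_k\le E$. Also $|y_t|\le y_t+2b_t$. With (9), this yields
$$
|y_t|\,u_k\le g_{t+k}+3E\qquad(t\ge m,\ k\ge0). \tag{10}
$$

**Step 2: reduction to quadratics.** Define
$$
Q_j(s)=\sum_{i=1}^3\gamma_i(p_i)_j\,s^{i-1},\qquad F_{jk}=\rho^{-k}(u_k)_j\ge0,\qquad\kappa=3E\rho^{-n-2},\qquad\sigma=\frac1{5n}.
$$
Then $(y_t)_j=\rho^tQ_j(s_t)$. The points $s_0,\ldots,s_{n+2}$ lie in $[0,1]$. They are at least $\sigma$ apart, because the smallest gap is
$$
s_{n+1}-s_{n+2}=2^{-1-2/n}(2^{1/n}-1)\ge\frac{2^{-5/3}\ln2}{n}>\sigma .
$$
Let $0\le k\le n-m$. From (10) and $g_n=g_{n+1}=0$, we obtain
$$
|Q_j(s_{n-k})|\,F_{jk}\le\kappa,\qquad|Q_j(s_{n+1-k})|\,F_{jk}\le\kappa\qquad(1\le j\le n). \tag{11}
$$
From (9) and $g_{n+2}\ge2\sigma^2\rho^{n+2}$, we obtain
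$$
\sum_{j=1}^nQ_j(s_{n+2-k})F_{jk}\ge2\sigma^2-\kappa . \tag{12}
$$

**Step 3: a diagonally dominant matrix.** Suppose that $\kappa<\sigma^4/(3n^2)$. Let $\mu_j=\max_{0\le s\le1}|Q_j(s)|$. By (12), for each $k\in\{0,\ldots,n-m\}$ there is an index $j(k)$ with $\mu_{j(k)}F_{j(k),k}\ge\sigma^2/n$. Define
$$
M_{kl}=\mu_{j(k)}F_{j(k),l}\qquad(0\le k,l\le n-m).
$$
Thus $M_{kk}\ge\sigma^2/n$.

Fix $l\ne k$ and write $j=j(k)$. The polynomial $\min\{F_{jk},F_{jl}\}\,Q_j$ has degree at most two. By (11), its absolute value is at most $\kappa$ at each of $s_{n-k},s_{n+1-k},s_{n-l},s_{n+1-l}$. At least three of these points are distinct. The Lagrange basis polynomials for three such points are bounded by $\sigma^{-2}$ on $[0,1]$. Hence
$$
\min\{M_{kk},M_{kl}\}\le\frac{3\kappa}{\sigma^2}<\frac{\sigma^2}{n^2},
$$
and so $0\le M_{kl}<\sigma^2/n^2$.

Each row of $M$ has at most $n$ off-diagonal entries. Thus $M$ is strictly diagonally dominant, and has rank $n-m+1$. But $M$ is obtained from the matrix $(u_0,\ldots,u_{n-m})$ by selecting rows, possibly with repetition, and scaling rows and columns. This contradicts (7).

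We conclude that
$$
\frac1{1875\,n^6}=\frac{\sigma^4}{3n^2}\le\kappa\le\frac{27\sqrt n\,\eta}{4(1-\rho)\rho^{n+2}} .
$$
Since $1875\cdot27/4<13000$, the proposition follows. $\square$

Let $N$ be the $n\times n$ nilpotent Jordan block with ones on the subdiagonal. Let $\Gamma_n(\rho)$ be the supremum of $V$ over admissible instances of size $n$ with $\lambda_1\le\rho$.

**Theorem 2.** *Let $n\ge3$ and $0<\rho<1$.*

(i) *Every admissible instance with $\lambda_1\le\rho$ has a feasible pair $(N,P)$ with*
$$
\mathcal L(N,P)=\Omega_n^2\le\frac{n(1+\rho)^2\rho^{2n}}{(1-\rho^n)^2}.
$$
*If $\lambda_n>0$, then $1+\rho$ may be replaced by $1-\rho$.*

(ii) *Every admissible instance with $\lambda_n>0$ satisfies $V\le27/(4n^2)$, however close $\lambda_1$ is to one.*

(iii) *For all sufficiently small $\delta>0$, the admissible instance (4), which has $\lambda_1=\rho$ and $\lambda_n>0$, satisfies*
$$
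V\ge\frac{(1-\rho)^2\rho^{2n+4}}{10^9\,n^{13}} .
$$

*Consequently, for each fixed $\rho$,*
$$
\lim_{n\to\infty}\Gamma_n(\rho)^{1/n}=\rho^2 .
$$
*The same limit holds if only positive spectra are allowed.*

**Remark 4.** On the instances of part (iii), minimizing over all substochastic matrices improves on the single choice $A=N$ by at most a factor polynomial in $n$, for fixed $\rho$. These instances have $D=0$. Hence the additive term in Theorem 1(ii) cannot be replaced by one that decays faster than exponentially. $\square$

**Remark 5.** Taking $\rho=1-1/n$ in part (iii) gives $V\ge10^{-11}n^{-15}$. Thus the bound in part (ii) cannot be replaced by one that decays faster than every power of $n$. $\square$

*Proof of* **Theorem 2**: (i) Let $P$ have the columns
$$
P^{(k+1)}=(I-\Lambda^n)^{-1}z_k=\sum_{j\ge0}z_{k+jn}\qquad(0\le k<n).
$$
Then $P\mathbf 1=\mathbf 1$, and $\beta P^{(k+1)}=\sum_jh_{k+jn}\ge0$. The first $n-1$ columns of $PN-\Lambda P$ vanish. The last has entries $-\omega_n(\lambda_i)$, and $|\omega_n(\lambda_i)|\le(1+\rho)\rho^n/(1-\rho^n)$. For $0<a<1$,
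$$
\omega_K(a)=(a^{-1}+a^{-2}+\cdots+a^{-K})^{-1} \tag{13}
$$
is increasing in $a$. This gives the improvement for positive spectra.

(ii) Take $K=\lceil2n/3\rceil$. By (13), $\Omega_K^2\le n/K^2\le9/(4n)$. Since $D=0$ and $n-K+1>n/3$, Theorem 1(iii) gives the result.

(iii) Let $\eta^2$ be the asserted lower bound. If $V<\eta^2$ along a sequence $\delta\to0$, then Lemma 2 applies. Its conclusion contradicts Proposition 4, because $13000^2<10^9$.

The limit follows from parts (i) and (iii). $\square$

## 5. Numerical Examples

The numbers below are direct evaluations of our bounds.

**Example 1.** *Every positive spectrum with $n\ge3$ carries an admissible instance that is not solvable.*

Choose weights $c_i>0$, $i\ne2$, with $\sum_{i\ne2}c_i=1$ and $\sum_{i\ne2}c_i\ln(\lambda_i/\lambda_2)=0$. This is possible because the logarithms take both signs. Define $\beta$ through
$$
h_k=C\lambda_2^k\Big(\sum_{i\ne2}c_i(\lambda_i/\lambda_2)^{k-(2n-2)}-1\Big).
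$$
By the arithmetic–geometric mean inequality, the expression in parentheses is nonnegative, and it vanishes exactly at $k=2n-2$. Choosing $C>0$ so that $\sum_kh_k=1$ gives an admissible instance, with every $\beta_i\ne0$.

Suppose that $(A,P)$ solves Problem 1. Then $h_k=\alpha A^ku$ with $\alpha=\beta P\ge0$ and $u=(I-A)\mathbf 1\ge0$. The spectrum of $A$ is $\lambda$, so its trace is positive and $a_{jj}>0$ for some $j$.

In the directed graph of $A$, the state $j$ lies on a walk from the support of $\alpha$ to the support of $u$. Otherwise it could be deleted, and $(h_k)$ would satisfy a linear recurrence of order $n-1$. That is impossible for a combination of $n$ distinct geometric sequences with nonzero coefficients.

The walk through $j$ can be chosen with at most $2n-2$ edges, and the loop at $j$ extends it to exactly $2n-2$ edges. Hence $h_{2n-2}>0$, a contradiction.

The computations in [1] stop when $|\mathcal L(A_{\ell+1},P_\ell)-\mathcal L(A_\ell,P_\ell)|\le10^{-6}$, and report solvability when $\mathcal L(A_\ell,P_\ell)\le10^{-4}$. If $\lambda_1\le0.8$ and $n\ge42$, the bound in Theorem 2(i) is below $10^{-6}$. Started at $A_0=N$, this procedure then stops at $\ell=0$ and accepts every admissible instance, including the unsolvable one above. For positive spectra and $n\ge260$, Theorem 2(ii) gives $V<10^{-4}$ on all admissible instances, with no further restriction on $\lambda_1$.

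The threshold therefore does not certify solvability. We make no claim about the particular random instances used in [1]. $\square$

**Example 2.** The appendix of [1] proves three instances unsolvable. Theorem 1(i) adds lower bounds on their optimal values. Multiplying the identity in (1) by $\beta$, for $k=0$ and $k=1$, gives
$$
-h_0\le\|\beta\|D,\qquad-h_1\le\max\{\|\beta(I-\Lambda)\|,\|\beta\Lambda\|\}\,D .
$$

| $\lambda$ | $\beta$ | Negative term | Lower bound on $V$ |
|---|---|---|---|
| $(0.6,0.4,-0.2)$ | $(0.2727,0.1818,0.5455)$ | $h_1=-0.02184$ | $3.5\times10^{-4}$ |
| $(0.6,0.3,0.1)$ | $(4.7015,-5.3731,1.6716)$ | $h_0=-0.37613$ | $8.7\times10^{-4}$ |
| $(0.8,-0.2,-0.5)$ | $(0.7258,0.0806,0.1936)$ | $h_1=-0.048416$ | $2.2\times10^{-3}$ |

No initial value can bring any of these instances below the threshold $10^{-4}$. $\square$

**Example 3.** *The constant in Theorem 1(i) is optimal for every $n$.* Let $\lambda$ have mean $\bar\lambda\ge0$ and variance $v=n^{-1}\sum_i(\lambda_i-\bar\lambda)^2$. The pair $A=\bar\lambda I$, $P=\mathbf 1\mathbf 1^\top/n$ is feasible for every $\beta$ and gives $V\le v$.

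For large $t$, take $\beta_i=1/n+t(\lambda_i-\bar\lambda)$. Then $h_0=1-\bar\lambda-tnv<0$ and $\|\beta\|^2=1/n+t^2nv$. Hence
$$
v\ge V\ge\frac{D^2}n\ge\frac{h_0^2}{n\|\beta\|^2}\longrightarrow v\qquad(t\to\infty).
$$
In particular, the supremum of $V$ over $\beta$ is exactly the variance of the spectrum. $\square$

## 6. Concluding Remarks

When the spectral radius is at most a fixed $\rho<1$ and $n$ is large, the optimal residual is described by a convex program, up to a factor close to one and an exponentially small term. That program measures the negative mass of the prescribed sequence. If the sequence is nonnegative, all remaining obstructions to solvability contribute at most $O(n\rho^{2n})$ to the objective, and this exponential rate is exact. These results are consistent with the convergence theorem of [1], but they limit what a small computed value can show.

We have not determined the polynomial factor in $\Gamma_n(\rho)$. For admissible instances with positive spectra and unrestricted $\lambda_1$, we have placed the supremum of $V$ only between constant multiples of $n^{-15}$ and $n^{-2}$. Finally, the range of $\delta$ in Theorem 2(iii) comes from compactness and is not explicit.

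## References

[1] Y. Liu, D. Yao and H. Zhang, On substochastic inverse eigenvalue problems with the corresponding eigenvector constraints, arXiv:2409.09034, 2024.

[2] A. Borobia and R. Canogar, The real nonnegative inverse eigenvalue problem is NP-hard, arXiv:1608.00931, 2016.

[3] Z. Liu, The complexity of minimal positive realization, arXiv:2610.27962, 2026.

[4] H. Taghavian and J. Sjölund, Minimal positive Markov realizations, arXiv:2502.21102, 2025.

[5] L. Benvenuti and L. Farina, An example of how positivity may force realizations of "large" dimension, *Systems & Control Letters* 36 (1999), 261–266.

[6] B. Nagy and M. Matolcsi, A lower bound on the dimension of positive realizations, *IEEE Transactions on Circuits and Systems I* 50 (2003), 782–784.

[7] W. Czaja, P. Jaming and M. Matolcsi, An efficient algorithm for positive realizations, arXiv:math/0612551, 2006.

[8] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

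[9] J. Neyman, On the two different aspects of the representative method, *Journal of the Royal Statistical Society* 97 (1934), 558–625.
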